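# A short proof of the lower bounds in the convolution structure density model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepski and Willer (2017) bounded from below the minimax $\mathbb L_p$-risk over anisotropic Nikol'skii classes when the observations have density $(1-\alpha)f+\alpha[f\star g]$, with $g$ a known probability density. We give a short proof of their main theorem and of its bounded and sup-norm versions. One family of test functions and one application of Fano's inequality serve all zones and all classes. Nothing more is assumed about $g$ if $\alpha<1$. For $\alpha=1$ we use decay conditions on $g$ and its Fourier transform that follow from the original assumptions. A proviso is needed when a norm index $r_j$ equals $1$: the radius $L_j$ must be at least $1$, or the class is empty, and one assertion requires $L_j>1$. We show that this assertion can fail when $L_j=1$.

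*Keywords:* $\mathbb L_p$-risk; deconvolution; Fano's inequality; minimax lower bounds; Nikol'skii classes

## 1. Introduction

In density deconvolution a function has to be recovered from a sample drawn from a smoothed version of it. Lepski and Willer [11] obtained lower bounds for this problem over the whole scale of anisotropic Nikol'skii classes on $\mathbb R^d$. We derive these bounds from a single elementary inequality.

*The model.* Let $\mathfrak P$ be the set of probability densities on $\mathbb R^d$, and let $g\in\mathfrak P$ and $\alpha\in[0,1]$ be known. For $R>1$ put
$$Tf=(1-\alpha)f+\alpha[f\star g],\qquad \mathbb F_g(R)=\{f:\ \|f\|_1\le R,\ Tf\in\mathfrak P\}.$$
One observes i.i.d. vectors $Z_1,\dots,Z_n$ with density $Tf$, where $f\in\mathbb F_g(R)$ is unknown. Such an $f$ has integral $1$ but may change sign. The set $\mathbb F_g(R)$ contains $\mathfrak P$. For $f\in\mathfrak P$ one can write $Z_i=X_i+\varepsilon_iY_i$ with independent $X_i\sim f$, $Y_i\sim g$ and $\varepsilon_i\sim\mathrm{Bernoulli}(\alpha)$.

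*The minimax framework.* The minimax risk over a class $\Sigma$ is
$$\phi_n(\Sigma)=\inf_{\hat f}\sup_{f\in\Sigma}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p},$$
where $\hat f$ ranges over all estimators. For $p=\infty$ the risk is $\mathbb E_f\|\hat f-f\|_\infty$. In both cases it is at least $\mathbb E_f\|\hat f-f\|_p$, which is the quantity we bound from below.

*Overview of earlier results.* For direct observations, the dense and sparse zones appear in [4] and the tail zone in [10]. Bounded anisotropic classes are treated in [8]. For $\alpha=1$, lower bounds on particular classes are due to Fan [5, 6], Lounici and Nickl [14], and Comte and Lacour [3]. The general results are those of [11]. The later papers [12, 15] quote them and supply upper bounds, and we know of no other proof in this generality.

The proof in [11] uses three families of test functions and a truncated Bernoulli prior. The likelihood computation is redone for positive perturbations, and the sup-norm needs a separate testing argument. The base density is analysed on a partition of $\mathbb R^d$ into $2^d$ regions.

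*What is simplified.* We make three changes.

1. The possible positions of the bumps are split into groups, with exactly one bump in each group. The number of bumps and their total mass are then constant, so no truncation is needed and the normalization is fixed. Fano's inequality within one group covers every zone and every $p\in[1,\infty]$.
2. The base density is a dilated product of Cauchy densities. All the lower estimates it needs follow from $1+(x+y)^2\le2(1+x^2)(1+y^2)$.
3. Only two parameters have to be tuned: the height of the bumps and their total volume.

The ingredients are known. Testing one coordinate at a time is Assouad's idea [2], used for deconvolution in [6]. Priors with one spike per block are standard for sparse sequences [9, 1]. The combination of a heavy-tailed base density with a weighted Plancherel identity goes back to [5]. The use of signed or positive bumps according to the class, and their orders of magnitude in each zone, come from [11].

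Section 2 gives the assumptions and Section 3 the results. Section 4 shows that the restrictions in Theorem 1 cannot be dropped; it is not used in the proof of the lower bounds. That proof occupies Section 5, and the auxiliary statements are proved in the Appendix.

## 2. Definitions and assumptions

*Anisotropic Nikol'skii classes.* Write $\Delta_{u,j}f(x)=f(x+u\mathbf e_j)-f(x)$, where $\mathbf e_j$ is the $j$th coordinate vector.

**Definition 1.** Let $\vec\beta,\vec L\in(0,\infty)^d$ and $\vec r\in[1,\infty]^d$. The class $\mathbb N=\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $f$ such that, for each $j$ and some integer $k_j>\beta_j$,
$$\|f\|_{r_j}\le L_j,\qquad \|\Delta_{u,j}^{k_j}f\|_{r_j}\le L_j|u|^{\beta_j}\quad\forall u\in\mathbb R.$$
For $M>0$ we put $\mathbb N(M)=\{f\in\mathbb N:\|f\|_\infty\le M\}$.

If $r_j=1$ and $L_j<1$, no function in $\mathbb N$ has integral $1$, so all the classes studied below are empty. We therefore fix $L_0>0$ and always assume that
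$$\vec L\in[L_0,\infty)^d,\qquad L_j\ge1\ \text{ whenever } r_j=1.\tag{2.1}$$

*Assumptions on the density $g$.* Let $\check h(t)=\int h(x)e^{-i\langle t,x\rangle}dx$. For $J\subseteq\{1,\dots,d\}$, possibly empty, put
$$\mathfrak D^J=\prod_{j\in J}\partial_j,\qquad x_J=\prod_{j\in J}x_j,\qquad\text{and let}\qquad w(x)=\prod_{j=1}^d(1+x_j^2)=\sum_Jx_J^2 .$$

**Assumption 1.** If $\alpha=1$, there are $\vec\mu\in(0,\infty)^d$ and $\Upsilon>0$ such that the distributional derivatives $\mathfrak D^J\check g$ are functions satisfying
$$|\mathfrak D^J\check g(t)|\le\Upsilon\prod_{j=1}^d(1+t_j^2)^{-\mu_j/2}\qquad\text{for all }J.$$

The next condition is used only for signed functions.

**Assumption 2.** There is $B>0$ such that $g\le B/w$ almost everywhere.

Both conditions follow from those of [11]. Assumptions 1 and 2 there require, for $\alpha=1$, the above bound on $\check g$ together with $|\mathfrak D^J\check g|\le C|\check g|$ for the classical derivatives. A function with a bounded partial derivative is Lipschitz in that variable. By induction on $|J|$, these classical derivatives are therefore distributional ones, and our Assumption 1 holds.

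Assumption 3 of [11] requires in particular that $x_J^2g$ and its Fourier transform $(-1)^{|J|}\mathfrak D^J\mathfrak D^J\check g$ be integrable for every $J$. By Fourier inversion each $x_J^2g$ is bounded. Summing over $J$ gives our Assumption 2.

## 3. Main results

Let $\vec\mu(\alpha)=\vec\mu$ if $\alpha=1$, and $\vec\mu(\alpha)=0$ otherwise. Define
$$b_\alpha=\sum_{j=1}^d\frac{2\mu_j(\alpha)+1}{\beta_j},\qquad a_\alpha=\sum_{j=1}^d\frac{2\mu_j(\alpha)+1}{\beta_jr_j},\qquad L(\alpha)=\prod_{j=1}^dL_j^{(2\mu_j(\alpha)+1)/\beta_j},$$
and note that $0\le a_\alpha\le b_\alpha$. For $s\in[1,\infty]$ set
$$\eta(s)=a_\alpha-\frac{2+b_\alpha}{s},\qquad\tau(s)=1-a_0+\frac{b_0}{s},\qquad D=(2+b_\alpha)\tau(s)+b_0\eta(s).\tag{3.1}$$
The function $\eta$ is strictly increasing, $\tau$ is decreasing, and $D$ does not depend on $s$. For $q\in[p,\infty]$, with the convention $0/0=0$, introduce
$$\psi_n(q)=\begin{cases}
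\big(L(\alpha)/n\big)^{\frac{1-1/p}{1-a_\alpha+b_\alpha}}, & \eta(p)<-1\quad\text{(tail zone)};\\[4pt]
\big(L(\alpha)/n\big)^{\frac1{2+b_\alpha}}, & -1\le\eta(p)<0\quad\text{(dense zone)};\\[4pt]
L(0)^{\frac{\eta(p)}D}\big(L(\alpha)\ln n/n\big)^{\frac{\tau(p)}D}, & \eta(p)\ge0,\ \tau(q)>0\quad\text{(sparse zone 1)};\\[4pt]
\big(L(\alpha)\ln n/n\big)^{\frac{1/p-1/q}{\eta(q)}}, & \eta(p)\ge0,\ \tau(q)\le0\quad\text{(sparse zone 2)}.
\end{cases}$$

*General case.* Put $p^*=p\vee\max_jr_j$.

**Theorem 1.** *Let $1\le p<\infty$ and $R>1$, and suppose that (2.1) and Assumption 1 hold. There is $c>0$, independent of $\vec L$, such that*
$$\liminf_{n\to\infty}\ \phi_n(\Sigma)/\psi_n(p^*)\ge c$$
*in each of the following cases.*

1. *$\Sigma=\mathbb N\cap\mathfrak P$ or $\Sigma=\mathbb N\cap\mathbb F_g(R)$, provided that $\eta(p)<0$ or $\vec\mu(\alpha)\in[0,1/2)^d$. This includes every $\alpha<1$.*
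2. *$\Sigma=\mathbb N\cap\mathbb F_g(R)$ and $\alpha=1$, provided that Assumption 2 holds and $L_j>1$ whenever $r_j=1$.*

*Bounded case and $\mathbb L_\infty$-risk.*

**Theorem 2.** *Let $1\le p\le\infty$ and $M>0$, and suppose that (2.1) and Assumption 1 hold. There is $c>0$, independent of $\vec L$, such that*
$$\liminf_{n\to\infty}\ \phi_n\big(\mathbb N(M)\cap\mathfrak P\big)/\psi_n(\infty)\ge c.$$

We compare these statements with the original ones.

$1^0$. In the notation of [11], $b_\alpha=1/\beta(\alpha)$, $a_\alpha=1/\omega(\alpha)$ and $\eta(s)=-\varkappa_\alpha(s)/(s\omega(\alpha))$. Hence $\psi_n(p^*)=\delta_n^{\varrho(\alpha)}$. Theorem 1 thus gives both assertions of [11, Theorem 1], including the logarithms, the boundary cases and the dependence on $\vec L$. The only additional conditions concern indices with $r_j=1$; see Section 4.

$2^0$. For $p<\infty$, Theorem 2 is [11, Theorem 2], with the two sparse cases of $\delta_n$ separated by the sign of $\tau(\infty)$, as in its proof in [11, Section 5.5]. The printed definition of $\delta_n$ uses $\tau(p^*)$, which differs from this reading by at most a power of $L(0)$.

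$3^0$. For $p=\infty$, Theorem 2 implies both parts of [11, Theorem 3]; note that $\psi_n(\infty)=1$ if $\tau(\infty)\le0$. This provides the common proof whose absence is noted in [11, Remark 2].

## 4. Can the restrictions be removed?

If $r_j=L_j=1$ for some $j$, every $f\in\mathbb N\cap\mathbb F_g(R)$ satisfies $\|f\|_1\le1=\int f$. Thus $\mathbb N\cap\mathbb F_g(R)=\mathbb N\cap\mathfrak P$. The statement in [11] allows this case, but its proof does not cover it, since Lemma 1 there places a probability density in a class of radius $L_0/2$. In fact the bound can fail.

**Proposition 1.** *Let $d=1$, $\alpha=1$, $g(x)=e^{-|x|}/2$, $p=2$, $r=1$, $\beta=3/5$ and $L\ge1$. Then $\phi_n(\mathbb N\cap\mathfrak P)=O(n^{-1/42})$.*

The Laplace density satisfies all the assumptions of [11] with $\mu=2$. Here $\eta(2)>0$, $\tau(2)=1/6$ and $D=7$, so $\psi_n(p^*)\asymp(\ln n/n)^{1/42}$. Taking $L=1$ shows that the condition $L_j>1$ cannot be deleted from case 2 of Theorem 1.

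The proposition also shows that the condition on $\vec\mu(\alpha)$ cannot be deleted from case 1. The behaviour of the risk without that condition was left open in [11].

## 5. Proof of Theorems 1–2

Both theorems follow from one nonasymptotic bound. In it, $A$ is the order of the height of the bumps and $V$ is the order of their total volume.

**Proposition 2.** *Suppose that (2.1) and Assumption 1 hold. Let $p\in[1,\infty]$, let $\kappa,A,V>0$, put $U=1\vee V$, and assume that*
$$AV^{1/s}\le1\quad\text{for } s=1,r_1,\dots,r_d,\tag{C1}$$
$$A^{b_0}V^{a_0-1}\le1\vee L(0),\tag{C2}$$
$$A^{2+b_\alpha}V^{a_\alpha}U\le\kappa L(\alpha)n^{-1}\ln(4U/V).\tag{C3}$$
*Then $\phi_n(\Sigma)\ge cAV^{1/p}$, with $c>0$ independent of $n$, $A$, $V$ and $\vec L$, in each of the following cases:*

- *(a) $\Sigma=\mathbb N(M)\cap\mathfrak P$ and $A\le1$;*
- *(b) $\Sigma=\mathbb N\cap\mathfrak P$ and $\vec\mu(\alpha)\in[0,1/2)^d$;*
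- *(c) $\Sigma=\mathbb N\cap\mathbb F_g(R)$, $\alpha=1$, Assumption 2 holds, $V\le1$, and $1+AV$ is smaller than $R$ and than every $L_j$ with $r_j=1$.*

We prove the proposition in Sections 5.1–5.3 and choose $A$ and $V$ in Sections 5.4–5.5.

### 5.1. Technical lemmas

**Lemma 1.** *For $N\ge1$ consider the probability density $f_0(x)=(\pi N)^{-d}/w(x/N)$, and put $c_g=2^{-d}\int g/w$. Then $Tf_0\ge c_gf_0$ and*
$$f_0(x)\ge\frac{(4\pi N)^{-d}}{w(x-z)}\qquad\forall x\in\mathbb R^d,\ z\in[0,N]^d.\tag{5.1}$$

Fix a nonzero $C^\infty$ function $\varphi\ge0$ with compact support in $(0,1)$, and an integer $\nu\ge1+\max_j\mu_j(\alpha)$. Let $\lambda$ be $\varphi$ in case (b) and $\varphi^{(\nu)}$ in cases (a) and (c), normalized so that $\|\lambda\|_\infty=1$. For $\vec\sigma\in(0,1]^d$ put $\Lambda(x)=\prod_j\lambda(x_j/\sigma_j)$.

**Lemma 2.** *If $\alpha\in\{0,1\}$ and Assumption 1 holds, then, with $C$ independent of $\vec\sigma$,*
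$$\int(T\Lambda)^2w\le C\prod_{j=1}^d\sigma_j^{2\mu_j(\alpha)+1}.$$

We write $\mathrm{KL}$ for the Kullback–Leibler divergence. It is additive over independent observations, it is at most the $\chi^2$-divergence, and it does not increase under a Markov kernel. We use Fano's inequality in the following form; see [16, Lemma 3 and its proof].

**Lemma 3.** *For any probability measures $P_1,\dots,P_k$, $k\ge2$, and any statistic $\hat l$ with values in $\{1,\dots,k\}$,*
$$\frac1k\sum_{l=1}^kP_l(\hat l\ne l)\ge1-\frac{\max_{l,l'}\mathrm{KL}(P_l,P_{l'})+\ln2}{\ln k}.$$

### 5.2. Construction of a finite set of functions

We may assume that $L_0\le1$. We shall fix first a large constant $N_0\ge20$ and then a small constant $\gamma\le1/4$. Neither will depend on $n$, $A$, $V$ or $\vec L$. The constants $C$ are independent of all six quantities. Put
$$\sigma_j=\big(L_0AV^{1/r_j}/L_j\big)^{1/\beta_j},\qquad v=\prod_j\sigma_j=L_0^{b_0}A^{b_0}V^{a_0}/L(0).$$
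By (C1), $\sigma_j\le1$. By (C2) and $L_0^{b_0}\le1\wedge L(0)$, we have $v\le V$. Next let
$$m=\lceil V/v\rceil,\qquad k=\lceil4U/V\rceil,\qquad N=N_0U^{1/d}.$$
Then $V\le mv\le2V$ and $4\le k\le5U/V$.

The cube $[0,N]^d$ contains
$$\prod_j\lfloor N/\sigma_j\rfloor\ge(N_0/2)^dU/v\ge10U/v\ge mk$$
disjoint open boxes with sides $\sigma_1,\dots,\sigma_d$. Arrange $mk$ of them in $m$ groups of $k$, and let $z_{i,l}$ be the lower corner of the $l$th box of group $i$. For $\theta\in\{1,\dots,k\}^m$ define
$$F_\theta=\gamma A\sum_{i=1}^m\Lambda(\cdot-z_{i,\theta_i}),\qquad f_\theta=\rho f_0+F_\theta,\qquad\rho=1-\int F_\theta.$$
Thus $\int f_\theta=1$, and $\rho$ does not depend on $\theta$. We have $\|F_\theta\|_1\le2\gamma AV\le2\gamma$. Hence $\rho\in[1/2,1]$ in case (b), while $\rho=1$ in cases (a) and (c), where $\int\lambda=0$.

We claim that $f_\theta\in\Sigma$ and
$$Tf_\theta\ge c_gf_0/2.\tag{5.2}$$

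$1^0$. *Positivity.* In case (a) we have $AU\le1$, so $|F_\theta|\le\gamma/U$. By (5.1) with $z=x$, $f_0\ge(4\pi N_0)^{-d}/U$ on the cube $[0,N]^d$, which supports $F_\theta$. Hence $f_\theta\ge f_0/2$ for small $\gamma$. In case (b) the same inequality follows from $F_\theta\ge0$. In both cases $f_\theta\in\mathfrak P$, and Lemma 1 gives (5.2).

In case (c) we have $N=N_0$. Assumption 2 and (5.1) give, for small $\gamma$,
$$|F_\theta\star g|(x)\le B\int\frac{|F_\theta(z)|}{w(x-z)}\,dz\le2\gamma B(4\pi N_0)^df_0(x)\le c_gf_0(x)/2.$$
So (5.2) holds again, and $Tf_\theta\in\mathfrak P$. Since $\|f_\theta\|_1\le1+AV$, we get $f_\theta\in\mathbb F_g(R)$.

$2^0$. *Smoothness.* Fix an integer $\ell>\max_j\beta_j$. Scaling and the disjointness of the boxes give, for $i\in\{0,\ell\}$ and $r\in[1,\infty]$,
$$\|\partial_j^if_0\|_r\le CN^{-i-d(1-1/r)},\qquad\|\partial_j^iF_\theta\|_r\le C\gamma AV^{1/r}\sigma_j^{-i}.\tag{5.3}$$
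Every smooth $h$ satisfies $\|\Delta^\ell_{u,j}h\|_r\le\min\{2^\ell\|h\|_r,\ |u|^\ell\|\partial_j^\ell h\|_r\}$. Since $\min(1,y^\ell)\le y^{\beta_j}$ for $y\ge0$,
$$\|\Delta^\ell_{u,j}f_\theta\|_{r_j}\le C|u/N|^{\beta_j}+C\gamma AV^{1/r_j}|u/\sigma_j|^{\beta_j}\le C\big(N_0^{-\beta_j}+\gamma L_j/L_0\big)|u|^{\beta_j}.$$
This is at most $L_j|u|^{\beta_j}$ for large $N_0$ and small $\gamma$.

By (5.3), $\|f_\theta\|_r\le C(N_0^{-d(1-1/r)}+\gamma)$ whenever $AV^{1/r}\le1$. For large $N_0$ and small $\gamma$ this gives $\|f_\theta\|_{r_j}\le L_0$ if $r_j>1$, and $\|f_\theta\|_\infty\le M$ in case (a). If $r_j=1$, then $\|f_\theta\|_1\le L_j$ by step $1^0$ together with (2.1) or the hypothesis of (c). The claim is proved.

### 5.3. Generic lower bound

$1^0$. *Moving one bump.* Let $\theta$ and $\theta'$ differ in one coordinate. We show that, for small $\gamma$,
$$n\,\mathrm{KL}(Tf_\theta,Tf_{\theta'})\le\tfrac14\ln k.\tag{5.4}$$
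If $0<\alpha<1$, the family and condition (C3) are the same as for $\alpha=0$, and the $f_\theta$ are densities. Applying the Markov kernel $T$ cannot increase their divergence. We may therefore assume that $\alpha\in\{0,1\}$.

We have $f_\theta-f_{\theta'}=\gamma A[\Lambda(\cdot-z)-\Lambda(\cdot-z')]$ for some $z,z'\in[0,N]^d$. Bound $\mathrm{KL}$ by $\chi^2$, and use (5.2) and then (5.1):
$$\mathrm{KL}(Tf_\theta,Tf_{\theta'})\le\frac{4\gamma^2A^2}{c_g}\int\frac{(T\Lambda)^2(x-z)+(T\Lambda)^2(x-z')}{f_0(x)}\,dx\le C\gamma^2A^2N^d\int(T\Lambda)^2w.$$
The definition of $\sigma_j$ gives $\prod_j\sigma_j^{2\mu_j(\alpha)+1}\le A^{b_\alpha}V^{a_\alpha}/L(\alpha)$. By Lemma 2 and (C3), the left-hand side of (5.4) is thus at most $C\gamma^2N_0^d\kappa\ln k$. This proves (5.4).

$2^0$. *Locating the bumps.* Let $E_i$ be the union of the boxes of group $i$. The restriction of $f_\theta$ to $E_i$ depends only on $\theta_i$. The $k$ possible restrictions are at mutual $\mathbb L_p(E_i)$-distance at least
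$$2\zeta:=\gamma A\|\Lambda\|_p=\gamma A\|\lambda\|_p^d\,v^{1/p}.$$
Given an estimator $\hat f$, let $\hat\theta_i$ be the index of the restriction closest to $\hat f$ in $\mathbb L_p(E_i)$, taking the smallest index in case of ties. If $\hat\theta_i\ne\theta_i$, then $\|\hat f-f_\theta\|_{\mathbb L_p(E_i)}\ge\zeta$. The sets $E_i$ are disjoint, and $y^{1/p}\ge y$ on $(0,1]$. Hence, for every $p\in[1,\infty]$,
$$\|\hat f-f_\theta\|_p\ge\zeta m^{1/p}\cdot\frac1m\sum_{i=1}^m\mathbf 1\{\hat\theta_i\ne\theta_i\}.$$

Now draw $\theta$ uniformly. Conditionally on all its coordinates except the $i$th, Lemma 3 and (5.4) show that $\hat\theta_i\ne\theta_i$ with probability at least $3/4-\ln2/\ln k\ge1/4$. Since $mv\ge V$,
$$\max_\theta\mathbb E_{f_\theta}\|\hat f-f_\theta\|_p\ge\tfrac14\zeta m^{1/p}\ge\tfrac18\gamma\|\lambda\|_p^d\,AV^{1/p}.$$
Proposition 2 is proved. ∎

### 5.4. Tail and dense zones

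From now on $n$ is sufficiently large. The threshold may depend on $\vec L$ and $R$, which does not affect the lower limits in the theorems.

If $\eta(p)<0$, then $\psi_n(q)$ does not depend on $q$. It suffices to treat the smallest class, $\mathbb N(M)\cap\mathfrak P$. With $\delta=L(\alpha)/n\le1$, choose
$$A=1/V=\delta^{1/(1-a_\alpha+b_\alpha)}\quad\text{(tail zone)},\qquad\qquad A=\delta^{1/(2+b_\alpha)},\ \ V=1\quad\text{(dense zone)}.$$
In both cases $AV^{1/s}\le1$ for all $s\in[1,\infty]$. The left-hand side of (C2) equals $A^{1-a_0+b_0}$ or $A^{b_0}$ respectively, so it is at most $1$. The left-hand side of (C3) equals $\delta$. Case (a) of Proposition 2 therefore applies with $\kappa=1$, and $AV^{1/p}=\psi_n(q)$.

### 5.5. Sparse zone

Let $\eta(p)\ge0$. Since $a_\alpha\le b_\alpha$, this forces $p>1$. Put $\delta=L(\alpha)\ln n/n$. Take $q=p^*$ for Theorem 1 and $q=\infty$ for Theorem 2. We shall find $A$ and $V$ satisfying (C2) and (C3), with $\kappa$ independent of $\vec L$, and such that
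$$V\to0,\qquad AV\to0,\qquad AV^{1/s}\le1\ \ \forall s\in[1,q],\qquad AV^{1/p}=\psi_n(q).\tag{5.5}$$
This will finish the proof. Indeed, (5.5) contains (C1). For $q=\infty$ it also gives $A\le1$, so case (a) yields Theorem 2. For $q=p^*$, cases (b) and (c) yield the two parts of Theorem 1.

*Sparse zone 1: $\tau(q)>0$.* Taking $s=q$ in (3.1) shows that $D>0$. Define $A$ and $V$ by
$$A^{b_0}V^{a_0-1}=L(0),\qquad A^{2+b_\alpha}V^{a_\alpha}=\delta.$$
This is a linear system in $(\ln A,\ln V)$ with determinant $D$. Its solution satisfies
$$V=\big(\delta^{b_0}L(0)^{-2-b_\alpha}\big)^{1/D},\qquad AV^{1/s}=\big(\delta^{\tau(s)}L(0)^{\eta(s)}\big)^{1/D}.$$
Since $\tau(s)\ge\tau(q)>0$ for $s\le q$, we obtain (5.5). Condition (C2) is immediate. Finally $\ln(1/V)/\ln n\to b_0/D$, so (C3) holds with $\kappa=2D/b_0$.

*Sparse zone 2: $\tau(q)\le0$.* Here $\eta(q)\ge0$, and equality is possible only if $q=p$. Choose
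$$A=V^{-1/q},\qquad V=\begin{cases}\delta^{1/\eta(q)},&\eta(q)>0,\\ e^{-n^2},&\eta(q)=0.\end{cases}$$
Then $AV^{1/s}=V^{1/s-1/q}$, which gives (5.5) because $q>1$. The left-hand side of (C2) is $V^{-\tau(q)}\le1$, and that of (C3) is $V^{\eta(q)}$. If $\eta(q)>0$, the latter equals $\delta$, and (C3) holds with $\kappa=2\eta(q)$. If $\eta(q)=0$, it equals $1\le L(\alpha)n$, and (C3) holds with $\kappa=1$.

Theorems 1 and 2 are proved. ∎

## Appendix

### A.1. Proof of Lemma 1

We use Peetre's inequality $w(x+y)\le2^dw(x)w(y)$ and the bound $w(y/N)\le w(y)$. They give $f_0(x-y)\ge2^{-d}f_0(x)/w(y)$. Integrating against $g(y)$ yields $f_0\star g\ge c_gf_0$. Since $c_g\le1$, it follows that $Tf_0\ge c_gf_0$.

For $z\in[0,N]^d$ the same inequalities give $w(x/N)\le2^dw(z/N)\,w((x-z)/N)\le4^dw(x-z)$. This is (5.1). ∎

### A.2. Proof of Lemma 2

If $\alpha=0$, it suffices to note that $|\Lambda|\le1$ and that $w\le2^d$ on the support of $\Lambda$.

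Let $\alpha=1$ and put $\chi=|\check\lambda|+|\check\lambda'|$. This function is bounded and rapidly decreasing. In case (b) we have $2\mu_j<1$, and in the other cases $\chi(t)=O(|t|^{\nu-1})$ at the origin. Hence $I_j=\int\chi^2(t)|t|^{-2\mu_j}dt<\infty$ for every $j$.

Since $\check\Lambda(t)=\prod_j\sigma_j\check\lambda(\sigma_jt_j)$ and $\sigma_j\le1$, the Leibniz rule and Assumption 1 give
$$|\mathfrak D^J(\check\Lambda\check g)(t)|\le2^d\Upsilon\prod_{j=1}^d\sigma_j\chi(\sigma_jt_j)|t_j|^{-\mu_j}.$$
By Plancherel's theorem,
$$\int(\Lambda\star g)^2w=(2\pi)^{-d}\sum_J\|\mathfrak D^J(\check\Lambda\check g)\|_2^2\le C\prod_{j=1}^dI_j\,\sigma_j^{2\mu_j+1}.\qquad∎$$

### A.3. Proof of Proposition 1

We halve the bandwidth at each point until the estimated local mass becomes small, in the spirit of nearest-neighbour estimators [13]. The notation of this subsection is local. Constants may depend on $L$, but not on $n$ or on $f\in\mathbb N\cap\mathfrak P$. Let $K$ be a smooth even probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$.

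$1^0$. *First differences.* We first check that $\|\Delta_hf\|_1\le Ch^{3/5}$ for $h>0$, whatever the order of the differences in Definition 1. At the cost of doubling $L$, this order is even, say $2m$. As in [7], divide the centred difference of order $2m$ and step $hy$ by its middle coefficient, and integrate against $K(y)\,dy$. The result is $f-W_h\star f$, where $W_h$ is a combination of $2m$ dilates of $K$ with coefficients in $[-1,1]$ and scales at least $h$. Since $\binom{2m}m\ge2m$,
$$\|f-W_h\star f\|_1\le Lh^{3/5}/m,\qquad\|W_h'\|_1\le Cm/h.$$
The identity $(W_h-W_{2h})\star f=W_h\star(f-W_{2h}\star f)-W_{2h}\star(f-W_h\star f)$ gives $\|(W_h-W_{2h})'\star f\|_1\le Ch^{-2/5}$. Summing over $h,2h,4h,\dots$ yields $\|W_h'\star f\|_1\le Ch^{-2/5}$. Thus
$$\|\Delta_hf\|_1\le2\|f-W_h\star f\|_1+h\|W_h'\star f\|_1\le Ch^{3/5}.$$

$2^0$. *Approximation.* For $j\ge0$ put $K_j=2^jK(2^j\cdot)$, $G_j=K_j\star f$ and $H_j=G_{j+1}-G_j$. Because $f\ge0$ and $K_{j+1}\le2K_j$,
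$$|H_j|\le G_j\le2^{j-i}G_i,\qquad i\le j.\tag{A.1}$$
Step $1^0$, with $\int K_j=1$ and $\int K_j'=0$, gives
$$\|G_j-f\|_1\le C2^{-3j/5},\qquad\|G_j\|_\infty\le\|G_j'\|_1\le C_12^{2j/5}.$$
Hence $\|H_j\|_1\le C2^{-3j/5}$ and $\|H_j\|_2^2\le C2^{-j/5}$, and $f=G_0+\sum_jH_j$ in $\mathbb L_2$. Moreover, writing $|\cdot|$ for Lebesgue measure,
$$|\{G_j>t\}|\le Ct^{-5/2}\qquad\forall t>0.\tag{A.2}$$
For $t<2C_1$ this follows from Markov's inequality. Otherwise let $i$ be the largest integer with $C_12^{2i/5}\le t/2$. The set in (A.2) is empty if $j\le i$. If $j>i$, it lies in $\{|G_j-G_i|>t/2\}$, whose measure is at most $C2^{-3i/5}/t\le Ct^{-5/2}$.

$3^0$. *The estimator.* Let $J$ be the largest integer with $2^{21J/5}\le n$, and put $t_j=2^{j-3J/5}$. Split the sample into two halves. Let $\hat G_j(x)$ and $\tilde G_j(x)$ be the averages of $(K_j-K_j'')(x-Z_i)$ over the first and the second half. Both are unbiased for $G_j(x)$, since $(K_j-K_j'')\star g=K_j$.

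Let $\xi_j=\tilde G_j-G_j$. As $Tf$ is a density bounded by $1/2$,
$$\sup_x\mathbb E\xi_j^2(x)+\int\mathbb E\xi_j^2\le C2^{5j}/n\le Ct_j^2\,8^{j-J}.\tag{A.3}$$
The same bound holds for $\hat G_j-G_j$. Put $\hat H_j=\hat G_{j+1}-\hat G_j$ and define
$$S_j=\{x:\tilde G_i(x)>2t_i\ \text{ for all }i\le j\},\qquad\hat f=\hat G_0+\sum_{j<J}\hat H_j\mathbf 1_{S_j}.$$

$4^0$. *The risk.* Let $j<J$. Outside $S_j$, (A.1) gives $|H_j|\le2t_j+\sum_{i\le j}2^{j-i}|\xi_i|$. By (A.3), the right-hand side has expectation at most $Ct_j$. Therefore
$$\mathbb E\|H_j\mathbf 1_{S_j^c}\|_2^2\le Ct_j\|H_j\|_1\le C2^{-J/5}\,2^{-2(J-j)/5}.\tag{A.4}$$

Next put $B_i=\{G_i>t_i\}$, so that $|B_i|\le C2^{-J+5(J-i)/2}$ by (A.2). For $x\in S_j\setminus B_j$, let $i\le j$ be the first index with $x\notin B_i$. Then $\xi_i(x)>t_i$, and $x\in B_{i-1}$ unless $i=0$. Chebyshev's inequality and (A.3) give
$$\mathbb E|S_j|\le|B_j|+C8^{-J}+C\sum_{i=1}^j|B_{i-1}|\,8^{i-J}\le C2^{-J+5(J-j)/2}.$$
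The two halves of the sample are independent, so
$$\mathbb E\|(\hat H_j-H_j)\mathbf 1_{S_j}\|_2^2\le C2^{5j}n^{-1}\,\mathbb E|S_j|\le C2^{-J/5}\,2^{-5(J-j)/2}.\tag{A.5}$$

Finally, $\mathbb E\|\hat G_0-G_0\|_2^2\le C/n$ and $\sum_{j\ge J}\|H_j\|_2\le C2^{-J/10}$. Together with (A.4) and (A.5), Minkowski's inequality yields
$$\big(\mathbb E\|\hat f-f\|_2^2\big)^{1/2}\le C2^{-J/10}\le Cn^{-1/42}.\qquad∎$$
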